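\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ag}{a_{\mathrm g}}
\newcommand{\cn}[1]{[\![#1]\!]}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Estimating Bounded Motions of Viscoelastic Continuum Robots from One Tip IMU:\\ A Global Observer and Two Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boundary observers estimate the distributed state of a continuum robot from sensors at one end, but their known guarantees do not cover large loaded motions with material damping. We consider Cosserat rods with positive definite Kelvin--Voigt damping, a strongly monotone and possibly nonlinear elastic law, gravity, and known inputs. We construct an observer whose only measurement is one inertial measurement unit (IMU) at the tip. Suppose that the strain, strain rate, velocity, acceleration, and internal wrench of the robot obey a known bound, of any size. Then, from every initial guess, the errors in pose, strain, and velocity decay exponentially, up to a term proportional to sensor noise and model errors. Any rate below the creep rate of the material can be prescribed. For linear elastic laws with smooth coefficients, we prove two matching lower bounds for estimators that tolerate small disturbances. First, none recovers the strain faster than the creep rate. Second, if stiffness and damping are block diagonal and the axial and shear stiffnesses differ, there are distributed inputs for which no five scalar sensors suffice, wherever they are placed. For these rods, the six channels of an IMU are therefore the worst-case minimum.
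\end{abstract}

\section{Introduction}

A continuum robot can deform at every point, so its pose, strain, velocity, and internal wrench are functions of arc length. Feedback control needs these functions, while the robot carries only a few sensors. Cosserat rod theory supplies a partial differential equation (PDE) from which the missing information might be inferred.

Zheng, Han, and Lin \cite{zhl} asked whether ordinary sensors can recover the whole state, and how few measurements are needed. They proposed a boundary observer, namely a copy of the rod driven by a virtual tip wrench proportional to the tip velocity error. For an undamped rod with a linear elastic law, they proved a local input-to-state estimate, building on the stabilization theory of \cite{rl,rodriguez}. It requires the initial error, the true state, and the inputs to be small, and its error bound contains the size of the true state and inputs. They left damping and nonlinear constitutive laws open.

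Later designs add the tip pose \cite{zmcl}, use a force sensor at the base \cite{zb1}, or combine many sensor types in a model with Kelvin--Voigt damping \cite{zb2}. They perform well in experiments. Their analysis rests on energy dissipation and on rates computed for a linear approximation. Bayesian estimators have been developed for discretized dynamics \cite{fhk}. Global existence is known for unforced elastic rods \cite{thys} and for a class of viscoelastic rods \cite{as}. However, we know of no convergence proof for an observer along large loaded motions of a damped Cosserat rod.

Damping does not make this problem easy. A loaded rod can buckle, so two copies of the model need not approach each other. Moreover, damping turns the model into a parabolic equation coupled with an ordinary differential equation (ODE) at each cross-section. Integrating this system from the tip toward the base is an ill-posed problem.

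This work answers both questions of \cite{zhl} for viscoelastic rods with known inputs. It has three main results.
\begin{enumerate}
\item \emph{One tip IMU suffices} (Theorem~\ref{thm:main}). Assume positive definite damping and a strongly monotone elastic law. For any prescribed bound on the motion, we construct an observer that converges exponentially from every initial guess and is input-to-state stable with respect to noise and model errors. Its rate can be any number below the creep rate $\lambda_*$ of the material.
\item \emph{The rate is optimal} (Theorem~\ref{thm:rate}). For a smooth linear law, no robust estimator recovers the strain at a rate above $\lambda_*$, even if it measures the pose, velocity, acceleration, and wrench of every cross-section.
\item \emph{Six channels are necessary} (Theorem~\ref{thm:five}). For a smooth block diagonal linear law with unequal axial and shear stiffnesses, there are distributed inputs for which no five scalar sensors admit a robust estimator.
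\end{enumerate}

The key step is to write the rod in terms of its proper acceleration and a spatial primitive of its internal wrench. This primitive solves a linear heat equation. All remaining terms depend only on the past and on the part of the rod nearer the tip. One weight makes both dependences small, whatever the size of the motion.

Several ingredients have precedents. Treating gravity as a base acceleration is classical in Newton--Euler algorithms \cite{lwp}. Our weighted inequality is a one-sided version of the parabolic Carleman estimates of \cite{fi}. Such estimates have been used for inverse problems for linear Kelvin--Voigt equations \cite{iy,alz}, in combination with weighted ODE estimates. Obtaining a globally convergent iteration from Carleman-weighted least squares is an idea of \cite{bbe}; see \cite{ln} for semilinear parabolic equations. That very localized data can determine the long-time behavior of a one-dimensional parabolic equation was shown in \cite{kukavica}. Estimating a past state and then predicting is used for hyperbolic systems in \cite{sac}. The obstruction in Theorem~\ref{thm:rate} corresponds to the spectral accumulation point of the linear damped wave equation \cite{rr}. Theorem~\ref{thm:five} applies the idea of the Hautus test \cite{hautus} to an equilibrium that we construct to have an unstable eigenvalue of multiplicity six.

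Section~\ref{sec:model} states the model and the problem. Section~\ref{sec:design} gives the observer and its stability theorem. Section~\ref{sec:impl} discusses implementation, Section~\ref{sec:opt} gives the lower bounds, and Section~\ref{sec:concl} concludes. The main proofs are in the Appendix.

\section{Modeling and Problem Formulation}\label{sec:model}

\subsection{Notations and Preliminaries}

We use the Lie group notation of \cite{zhl}. For $w\in\R^3$, $w^\wedge$ is the matrix of $w\times(\cdot)$. Vectors in $\R^6$ are written as pairs, with the angular part first. For $\eta=(w,v)$ and $R\in SO(3)$,
\[
\eta^\wedge=\begin{bmatrix}w^\wedge&v\\0&0\end{bmatrix},\qquad
\ad_\eta=\begin{bmatrix}w^\wedge&0\\v^\wedge&w^\wedge\end{bmatrix},\qquad
\T_R=\begin{bmatrix}R&0\\0&R\end{bmatrix}.
\]
The inverse of $\wedge$ is $\vee$, and $\Ad_g\eta=(g\eta^\wedge g^{-1})^\vee$ for $g\in SE(3)$. The spaces $L^2$, $H^1$, $H^2$ are taken over $(0,\ell)$ unless stated otherwise, and $\|\cdot\|$ is the $L^2$ norm. A prime is the derivative of a function of one variable.

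\subsection{Viscoelastic Cosserat Rod Models}

\subsubsection{Kinematics}
The cross-section $s\in[0,\ell]$ has pose $g(s,t)\in SE(3)$, with rotation $R$ and position $p$. The velocity $\eta=(w,v)$ and strain $\xi=(u,q)$ satisfy
\begin{equation}\label{eq:kin}
\partial_tg=g\eta^\wedge,\qquad \partial_sg=g\xi^\wedge,\qquad
\partial_t\xi=\partial_s\eta+\ad_\xi\eta .
\end{equation}
Let $\ag\in\R^3$ be the acceleration of gravity. The proper acceleration is
\[
\alpha=(\partial_tw,a),\qquad a=R^T(\partial_t^2p-\ag)=\partial_tv+w\times v-R^T\ag .
\]

\subsubsection{Dynamics}
The inertia is $J(s)=\diag(J_1(s),\mu(s)I)$. The internal wrench $\Phi$ satisfies
\begin{align}
J\partial_t\eta-\ad_\eta^TJ\eta&=\partial_s\Phi-\ad_\xi^T\Phi+\psi_\loc+(0,\mu R^T\ag)+d_2,\label{eq:dyn}\\
\Phi&=\phi(s,t,\xi)+D(s)\partial_t\xi+d_1,\label{eq:law}\\
g(0,t)&=g_-(t),\qquad \Phi(\ell,t)=\Psi_+(t).\label{eq:bc}
\end{align}
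Here $\phi$ is the sum of the elastic and actuation wrenches, $D$ is the damping matrix, and $d_1,d_2$ are unknown model errors. The \emph{linear law} is
\begin{equation}\label{eq:linear}
\phi=K(s)(\xi-\xi_o(s))+\phi_\loc(s,t),
\end{equation}
where $K$ is symmetric and uniformly positive definite.

\subsubsection{Inputs}
As in \cite{zhl}, the actuation, the local load $\psi_\loc$, the tip wrench $\Psi_+$ in the local frame, and the base motion $g_-$ are known. Hence so are the base velocity $\eta_-$ and the base proper acceleration $\alpha_-$. We assume $\psi_\loc\in L^2_\loc([0,\infty);L^2)$ and $\Psi_+,\eta_-\in H^1_\loc([0,\infty))$.

\begin{assumption}\label{ass}
The matrices $J,D$ are symmetric, positive definite, and Lipschitz on $[0,\ell]$. The function $\phi$ is defined for $\xi$ in a compact convex set $\Xi\subset\R^6$ with nonempty interior. It is measurable in $s$ and $C^1$ in $(t,\xi)$. The functions $\phi,\partial_t\phi,\partial_\xi\phi$ are bounded by $L$ and are $L$-Lipschitz in $\xi$. For some $\lambda_*>0$,
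\begin{equation}\label{eq:mono}
x^T\partial_\xi\phi(s,t,\xi)\,x\ge\lambda_*\,x^TD(s)x\qquad\text{for all }s,\ t,\ \xi\in\Xi,\ x\in\R^6 .
\end{equation}
\end{assumption}

We take the largest such $\lambda_*$ and call it the \emph{creep rate}. For the linear law it is $\inf_s\lambda_{\min}(D^{-1}K)$, the slowest rate at which a cross-section relaxes under a prescribed wrench.

\subsection{Formulation of the Estimation Problem}

The gyroscope and accelerometer at the tip provide
\begin{equation}\label{eq:out}
y(t)=(y_w,y_a)(t)=(w,a)(\ell,t)+d_3(t)\in\R^6,
\end{equation}
where $d_3$ is noise. Position, orientation, and linear velocity are not measured. Put
\[
|d(t)|^2=\|d_1(\cdot,t)\|^2+\|\partial_td_1(\cdot,t)\|^2+\|d_2(\cdot,t)\|^2+|d_3(t)|^2 .
\]

\begin{definition}
An \emph{$M$-bounded motion} is a solution of \eqref{eq:kin}--\eqref{eq:bc} for $t\ge0$, with $\xi\in H^2_\loc([0,\infty);L^2)$, $\Phi\in L^2_\loc([0,\infty);H^1)$, and $|d|\in L^2_\loc([0,\infty))$, such that almost everywhere
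\[
\xi\in\Xi,\qquad |\partial_t\xi|,\ |\eta|,\ |\alpha|,\ |\Phi|\le M .
\]
\end{definition}

For such a motion, \eqref{eq:kin} gives $\eta\in H^1_\loc([0,\infty);H^1)$ and $\alpha\in L^2_\loc([0,\infty);H^1)$, while \eqref{eq:law} gives $\Phi\in H^1_\loc([0,\infty);L^2)$. Thus all traces used below exist. An \emph{initial guess} is a triple $(\hat\xi_0,\hat\Phi_0,\hat w_0)\in L^2\times L^2\times\R^3$. Its error is
\[
E_0=\|\hat\xi_0-\xi(\cdot,0)\|+\|\hat\Phi_0-\Phi(\cdot,0)\|+|\hat w_0-w(\ell,0)| .
\]

\begin{problem}[Estimation from a Tip IMU]
Given the model, its inputs, a bound $M$, an arbitrary initial guess, and the measurement \eqref{eq:out} up to time $t$, estimate $(g,\xi,\eta)(\cdot,t)$ for every $M$-bounded motion.
\end{problem}

\section{Design and Stability of the Observer}\label{sec:design}

Fix a sampling period $\Delta>0$ and rates $0<\lambda<\lambda_1<\lambda_2<\lambda_*$. At each sampling time, a smoother reconstructs the state one period earlier. A rod simulation then carries this estimate to the present.

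\subsection{The Wrench Potential}

Define
\begin{equation}\label{eq:zeta}
\zeta(s,t)=(w(\ell,t),0)-\int_s^\ell D^{-1}(\Phi-\Psi_+)\,ds',\qquad \beta=\alpha-\partial_t\zeta .
\end{equation}
Then $\Phi=\Psi_++D\partial_s\zeta$ and $\partial_s\zeta(\ell,t)=0$. Write $\dot\xi=(\dot u,\dot q)$ for the strain rate. Differentiating $\partial_sw=\dot u-u\times w$ in time and expanding $\partial_s(Ra)=\partial_t^2(Rq)$ gives
\[
\partial_s\alpha=\partial_t^2\xi-\ad_\xi\alpha+\big(w\times\dot u,\ 2w\times\dot q+w\times(w\times q)\big).
\]
By the time derivative of \eqref{eq:law}, the term $\partial_t^2\xi$ cancels in $\partial_s\beta$. Put
\begin{align*}
\mathcal N(\xi,\dot\xi,w,\alpha)&=-\ad_\xi\alpha+\big(w\times\dot u,\ 2w\times\dot q+w\times(w\times q)\big)
+D^{-1}\big(\Psi_+'-\partial_t\phi(\xi)-\partial_\xi\phi(\xi)\dot\xi\big),\\
\mathcal G(\xi,w,\Phi)&=(w\times J_1w,0)+\ad_\xi^T\Phi-\psi_\loc ,
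\end{align*}
where the arguments $(s,t)$ are suppressed and $\partial_t\phi$ is taken at fixed $\xi$. Equation \eqref{eq:dyn} reads $\partial_s\Phi=J\alpha+\mathcal G-d_2$. Every motion therefore satisfies
\begin{equation}\label{eq:trueode}
\left\{\begin{aligned}
\partial_t\xi&=\partial_s\zeta+D^{-1}(\Psi_+-\phi(\xi)-d_1),\\
\partial_sw&=\partial_tu-u\times w,\\
\partial_s\beta&=\mathcal N(\xi,\partial_t\xi,w,\partial_t\zeta+\beta)-D^{-1}\partial_td_1,\qquad \beta(\ell,t)=(0,a(\ell,t)),
\end{aligned}\right.
\end{equation}
together with the heat equation and base condition
\begin{equation}\label{eq:heat}
J\partial_t\zeta-D\partial_s^2\zeta=D'\partial_s\zeta-J\beta-\mathcal G(\xi,w,\Phi)+d_2,\qquad
\partial_t\zeta(0,t)=\alpha_-(t)-\beta(0,t).
\end{equation}
The variables $R$, $p$, and $v$ have disappeared. Gravity enters only through $\alpha_-$.

\subsection{The Smoother}

Consider a window of length $T\ge2\Delta$, with time shifted so that it is $[0,T]$. For parameters $\kappa>0$ and $\sigma\ge1$, define
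\begin{equation}\label{eq:weight}
\theta(t)=\sigma\max\Big\{1,\frac{\Delta^2}{(T-t)^2}\Big\},\qquad
\rho(s,t)=\exp\Big(\lambda_1t-\theta(t)\Big[1+\frac{e^{\kappa\ell}-e^{\kappa s}}{\kappa}\Big]\Big).
\end{equation}
This weight increases toward the tip, grows in time at a rate of at most $\lambda_1$, and vanishes at $t=T$. Double integrals are over $(0,\ell)\times(0,T)$. Set
\begin{align*}
\mathcal L\zeta&=\big(J\partial_t\zeta-D\partial_s^2\zeta,\ \partial_t\zeta(0,\cdot),\ \zeta(\ell,\cdot),\ \zeta(\cdot,0)\big),\\
\|(f,f_-,f_+,f_0)\|_Y^2&=\iint\rho^2|f|^2+\int_0^T\!\big(\theta^{-1}\rho^2(0,t)|f_-|^2+\theta^3\rho^2(\ell,t)|f_+|^2\big)dt+\sigma^2\|f_0\|_{H^1}^2,\\
\cn\zeta^2&=\iint\rho^2\big(\theta^{-1}|\partial_t\zeta|^2+\theta|\partial_s\zeta|^2+\theta^3|\zeta|^2\big).
\end{align*}
Let $X$ consist of the functions $\zeta$ such that $\zeta\in L^2(0,T';H^2)\cap H^1(0,T';L^2)$ and $\zeta(0,\cdot)\in H^1(0,T')$ for all $T'<T$, $\partial_s\zeta(\ell,\cdot)=0$, and $\cn\zeta+\|\mathcal L\zeta\|_Y<\infty$.

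Let $\Pi$ be the Euclidean projection onto $\Xi$, and let $\Pi_u$ be its angular part. Let $\sat$ be the projection onto the ball of radius $M$. With a gain $k>0$, extend the constitutive law to $\R^6$ by
\[
\bar\phi(\xi)=\phi(\Pi\xi)+k(\xi-\Pi\xi).
\]
Given a prior $(\xi^\sharp,\zeta^\sharp)\in L^2\times H^1$ and a candidate $\check\zeta\in X$, solve in turn the globally Lipschitz ODEs
\begin{equation}\label{eq:obsode}
\left\{\begin{aligned}
\partial_t\check\xi&=\partial_s\check\zeta+D^{-1}(\Psi_+-\bar\phi(\check\xi)),&\check\xi(\cdot,0)&=\xi^\sharp,\\
\partial_s\check w&=\partial_t\check u-\Pi_u\check\xi\times\sat\check w,&\check w(\ell,\cdot)&=y_w,\\
\partial_s\check\beta&=\mathcal N\big(\Pi\check\xi,\sat\partial_t\check\xi,\sat\check w,\sat(\partial_t\check\zeta+\check\beta)\big),&\check\beta(\ell,\cdot)&=(0,y_a).
\end{aligned}\right.
\end{equation}
Then form
\[
\mathcal F(\check\zeta)=\Big(D'\partial_s\check\zeta-J\check\beta-\mathcal G\big(\Pi\check\xi,\sat\check w,\sat(\Psi_++D\partial_s\check\zeta)\big),\ \alpha_--\check\beta(0,\cdot),\ (y_w,0),\ \zeta^\sharp\Big).
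\]
The \emph{smoothed estimate} is the fixed point of the least-squares update
\begin{equation}\label{eq:ls}
\check\zeta\ \longmapsto\ \argmin_{z\in X}\|\mathcal Lz-\mathcal F(\check\zeta)\|_Y .
\end{equation}

Let $t_j=j\Delta$, and fix an integer $N\ge1$. Set $\xi_0=\hat\xi_0$, and define $\zeta_0$ by inserting the initial guess in \eqref{eq:zeta}. For $j\ge1$, let $i=\max\{j-N,0\}$. At time $t_{j+1}$, run the smoother on $[t_i,t_{j+1}]$ with prior $(\xi_i,\zeta_i)$, and store $(\xi_j,\zeta_j)=(\check\xi,\check\zeta)(\cdot,t_j)$. The corresponding wrench is $\Phi_j=\Psi_+(t_j)+D\zeta_j'$.

\subsection{The Predictor}

For $j\ge0$, recover the velocity at time $t_j$ from
\begin{equation}\label{eq:etaj}
\eta_j'=D^{-1}\big(\Phi_j-\bar\phi(s,t_j,\xi_j)\big)-\ad_{\Pi\xi_j}\eta_j,\qquad \eta_j(0)=\eta_-(t_j).
\end{equation}
Starting from $(\xi_j,\eta_j)$ at $t_j$, solve the saturated rod equations in the weak sense:
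\begin{equation}\label{eq:pred}
\left\{\begin{aligned}
&\partial_t\hat\xi=\partial_s\hat\eta+\ad_{\Pi\hat\xi}\sat\hat\eta,\qquad
\hat\Phi=\bar\phi(\hat\xi)+D\partial_t\hat\xi,\qquad \partial_s\hat g=\hat g\hat\xi^\wedge,\\
&J\partial_t\hat\eta=\partial_s\hat\Phi-\ad_{\Pi\hat\xi}^T\sat\hat\Phi+\ad_{\sat\hat\eta}^TJ\sat\hat\eta+\psi_\loc+(0,\mu\hat R^T\ag),\\
&\hat g(0,t)=g_-(t),\qquad \hat\eta(0,t)=\eta_-(t),\qquad \hat\Phi(\ell,t)=\Psi_+(t).
\end{aligned}\right.
\end{equation}
The observer reports this solution for $t\in[t_{j+1},t_{j+2})$. It is causal and stores a record of fixed length.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $M,\Delta>0$ and $\lambda\in(0,\lambda_*)$. There exist observer parameters $k,\kappa,\sigma,N$ and a constant $C$ with the following property. For every $M$-bounded motion and every initial guess, the update \eqref{eq:ls} is a contraction on each window, the predictor has a unique solution, and for all $t\ge\Delta$,
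\begin{equation}\label{eq:iss}
\|(\hat g-g)(\cdot,t)\|_{L^\infty}+\|(\hat\xi-\xi)(\cdot,t)\|+\|(\hat\eta-\eta)(\cdot,t)\|
\le Ce^{-\lambda t}E_0+C\Big(\int_0^te^{-2\lambda(t-t')}|d(t')|^2dt'\Big)^{1/2}.
\end{equation}
The right side at $t=t_{j+1}$ also bounds $\|\Phi_j-\Phi(\cdot,t_j)\|$. The parameters and $C$ can be chosen to depend only on $\ell,J,D,\Xi,L,\lambda_*,|\ag|,M,\Delta$, and $\lambda$.
\end{theorem}

The proof is in the Appendix. The right side of \eqref{eq:iss} contains neither the true state nor the known inputs, so the error tends to zero when $d=0$. For the linear law with $d=0$, the bound $M$ need not be known.

\begin{corollary}
Consider the linear law with $J,D$ as in Assumption~\ref{ass}, with $\phi_\loc$ of class $C^1$ in $t$, and with $K,\xi_o,\phi_\loc,\partial_t\phi_\loc$ bounded. There is a single causal estimator, using the whole IMU record, whose error $e(t)$, measured as in \eqref{eq:iss}, satisfies $\limsup_{t\to\infty}t^{-1}\log e(t)\le-\lambda_*$ for every motion with $d=0$ that is $M$-bounded for some $M$ and $\Xi$.
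\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $M=n$, with $\Xi$ the ball of radius $n$, and with $\lambda=\lambda_*n/(n+1)$. Call the constant $C_n$. At time $t$, report the estimate of the largest $n\le t$ with $C_n\le t$, if there is one. This index $n(t)$ tends to infinity. For large $t$ we get $e(t)\le tE_0\exp(-\lambda_*t\,n(t)/(n(t)+1))$.
\end{proof}

\section{Implementation}\label{sec:impl}

\textit{Tendon Actuation.}
A tendon with routing $r_i(s)$ has tangent $T_i=q+u\times r_i+r_i'$. With tensions $\tau_i(t)\ge0$, the strain-dependent tendon model \cite{renda} is
\[
\phi=K(\xi-\xi_o)+\sum_i\frac{\tau_i}{|T_i|}(r_i\times T_i,\ T_i)=K(\xi-\xi_o)+\sum_i\tau_i\nabla_\xi|T_i| .
\]
Since $|T_i|$ is convex in $\xi$, the tendons do not reduce $\lambda_*$. They satisfy Assumption~\ref{ass} if the routings are Lipschitz, the tensions are bounded in $C^1$, and $|T_i|$ is bounded away from zero on $[0,\ell]\times\Xi$. The tangent need not be frozen at the reference strain.

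\textit{Model Errors.}
A stiffness error $\delta K$ gives $d_1=\delta K(\xi-\xi_o)$. An inertia error $\delta J$ with the same block form as $J$ gives $d_2=-\delta J\alpha-(w\times\delta J_1w,0)$. Along an $M$-bounded motion, \eqref{eq:iss} bounds the resulting asymptotic error by a multiple of $\sup_s(|\delta K|+|\delta J|)$. Actuator errors enter through $d_1$.

\textit{Computation.}
One update \eqref{eq:ls} requires the ODE sweeps \eqref{eq:obsode} and one linear least-squares solve. The least-squares operator does not depend on the motion or the data. The iteration converges geometrically from any starting point.

\textit{Limitations.}
This observer costs more than the virtual tip wrench of \cite{zhl}. The weight \eqref{eq:weight} varies exponentially with $\sigma$, so the constants may be very large for large motions or weak damping. Theorem~\ref{thm:main} concerns the exact fixed point of the continuous problem. We have not analyzed a discretization or run simulations.

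\section{Optimality Study}\label{sec:opt}

In this section the model and its inputs are fixed. An \emph{estimator} is any deterministic map from the initial guess and the measurements on $[0,t]$ to a strain estimate $\hat\xi(\cdot,t)$. The following robustness requirement is much weaker than \eqref{eq:iss}.

\begin{definition}\label{def:rate}
An estimator \emph{achieves the rate} $\lambda\ge0$ if there are constants $C,\bar t$ and a finite function $c(t)$ such that
\[
\|(\hat\xi-\xi)(\cdot,t)\|\le Ce^{-\lambda t}E_0+c(t)\Big(\int_0^t|d|^2\Big)^{1/2}
\]
for all $t\ge\bar t$, all initial guesses, and all $M$-bounded motions.
\end{definition}

\subsection{Study 1: The Convergence Rate}

\begin{theorem}\label{thm:rate}
Let $J,D,\phi$ be smooth; condition \eqref{eq:mono} is not required. Suppose there is a smooth motion with $d=0$ whose strain stays in the interior of $\Xi$ and which satisfies the bounds by $M$ strictly. Let $x$ solve the creep equation along this motion,
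\begin{equation}\label{eq:creep}
D\partial_tx+\partial_\xi\phi(s,t,\xi(s,t))\,x=0,\qquad x(s,0)=x_0\in\R^6 .
\end{equation}
If an estimator achieves the rate $\lambda$, then $|x(s,t)|\le Ce^{-\lambda t}|x_0|$ for all $s$ and all $t\ge\bar t$. In particular, $\lambda\le\lambda_*$ for the linear law. This remains true if the measurement consists of the entire fields $(g,\eta,\alpha,\Phi)(\cdot,t)$, with noise measured in the supremum norm.
\end{theorem}

Thus some stability assumption on the material, such as \eqref{eq:mono}, is unavoidable. For the linear law, adding these sensors to the tip IMU does not increase the supremum of the achievable rates.

\subsection{Study 2: The Number of Sensors}

By \emph{$m$ scalar sensors} we mean a measurement
\[
y(t)=H\big((g,\eta,\alpha,\xi,\Phi)(\cdot,t)\big)+d_3(t),
\]
where $H$ is a Fr\'echet differentiable map from the space of continuous fields on $[0,\ell]$ to $\R^m$. This includes strain gauges, force sensors, marker coordinates, and inertial sensors at arbitrary locations. The IMU has $m=6$.

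\begin{theorem}\label{thm:five}
Consider the linear law with a fixed base and smooth $J,K,D,\xi_o$. Assume that $K=\diag(K_1,K_2)$ and $D=\diag(D_1,D_2)$ have $3\times3$ blocks, and that $K_2(\ell)$ is not a multiple of the identity. Then there exist smooth time-independent inputs $\phi_\loc,\psi_\loc$, with $\Psi_+=0$, a ball $\Xi$, and a bound $M$, such that for every choice of five scalar sensors no estimator achieves any rate $\lambda\ge0$.
\end{theorem}

The condition on $K_2$ holds whenever the axial and shear stiffnesses differ. Theorem~\ref{thm:main} applies to the same rod and inputs, so six is the exact minimum in the worst case over inputs. The inputs in the proof produce large localized curvatures and wrenches. Fewer sensors may suffice under restricted actuation.

\subsection{Study 3: Tip Velocity Alone}

The choice of the six channels also matters.

\begin{proposition}\label{prop:buckle}
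Consider an unactuated uniform straight rod, clamped upright and loaded only by its weight, with $K=\diag(k_t,k_b,k_b,k_a,k_s,k_s)$. If $k_s\le k_a$ and $\mu|\ag|\ell^3>12k_b$, it has two equilibria with different strains. Hence no estimator that uses only the tip velocity and the inputs converges along both from a common initial guess.
\end{proposition}

\begin{proof}
Let the first axis point upward, let $R$ be the rotation by $\vartheta(s)$ about the third axis, and put $P=\mu|\ag|(\ell-s)$. Force balance holds with $q=(1-P\cos\vartheta/k_a,\ P\sin\vartheta/k_s,\ 0)$. Moment balance and the free-end condition are then the Euler--Lagrange equation and natural boundary condition of
\[
\int_0^\ell\Big(\tfrac12k_b\vartheta'^2+P\cos\vartheta-\tfrac12P^2(k_s^{-1}-k_a^{-1})\sin^2\vartheta\Big)ds,\qquad\vartheta(0)=0 .
\]
This coercive functional has a minimizer in $H^1$. Zero is a critical point, but the second variation there in the direction $\vartheta=s$ is at most $k_b\ell-\mu|\ag|\ell^4/12<0$. So the minimizer is a second equilibrium. Both have zero tip velocity.
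\end{proof}

The example does not involve $D$. It shows that the local guarantee for the observer of \cite{zhl} cannot be extended to global convergence for all rods, whatever the gain.

\section{Conclusion}\label{sec:concl}

For viscoelastic Cosserat rods with a strongly monotone elastic law and known inputs, one tip IMU recovers every bounded motion exponentially and robustly. For the linear laws of Section~\ref{sec:opt}, the creep rate is the best possible rate and six is the worst-case minimum number of scalar sensors. Open questions include well-conditioned discretizations, unknown contact loads, damping that is nonlinear in the strain rate, and conditions on the inputs that guarantee a bounded motion.

\section*{Appendix}

\subsection{A Carleman Estimate}

\begin{lemma}\label{lem:carleman}
There exist $\kappa,\sigma_0,C$, depending only on $\ell,J,D,\lambda_1,\Delta$, such that
\[
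\cn\zeta\le C\|\mathcal L\zeta\|_Y\qquad\text{for all }\sigma\ge\sigma_0,\ T\ge2\Delta,\ \zeta\in X .
\]
\end{lemma}

\begin{proof}
Subscripts $s,t$ denote derivatives in this proof. Suppose first that $\zeta\in C^\infty([0,T];H^2)$ and that $\zeta$ vanishes near $t=T$. Put $z=\rho\zeta$ and $h=(\log\rho)_s=\theta e^{\kappa s}$. Then $h_s=\kappa h$ and $h_t\ge0$. Since $0\le\theta'\le2\Delta^{-1}\sigma^{-1/2}\theta^{3/2}$ and $\theta\ge\sigma\ge1$,
\begin{equation}\label{eq:lower}
h+|(\log\rho)_t|\le C\sigma^{-1/2}\theta^{3/2}.
\end{equation}
With $A=-z_{ss}-h^2z$ and $B=Jz_t+2hDz_s$,
\[
\rho(J\zeta_t-D\zeta_{ss})=DA+B+\big(\kappa hD-(\log\rho)_tJ\big)z .
\]
Expanding $(DA+B)^TD^{-1}(DA+B)$ and using \eqref{eq:lower} gives
\begin{equation}\label{eq:square}
B^TD^{-1}B+2A^TB\le C\rho^2|J\zeta_t-D\zeta_{ss}|^2+C\sigma^{-1}\theta^3|z|^2 .
\end{equation}
Let $\mathfrak f=z_s^TJz_t+hz_s^TDz_s+h^3z^TDz$. By the product rule,
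\[
A^TB=\tfrac12(z_s^TJz_s-h^2z^TJz)_t-\mathfrak f_s+z_s^TJ'z_t+hh_tz^TJz+hz_s^T(\kappa D+D')z_s+h^3z^T(3\kappa D+D')z .
\]
From $z_t=J^{-1}(B-2hDz_s)$ and $h\ge1$ we get $2z_s^TJ'z_t\ge-\frac12B^TD^{-1}B-C_0h|z_s|^2$, where $C_0$ depends only on $J,D$. Fix $\kappa$ so that $2(\kappa D+D')\ge(C_0+1)I$. Then
\begin{equation}\label{eq:pointwise}
B^TD^{-1}B+2A^TB\ge\tfrac12B^TD^{-1}B+h|z_s|^2+h^3|z|^2+(z_s^TJz_s-h^2z^TJz)_t-2\mathfrak f_s .
\end{equation}
Integration produces three boundary terms.

At $t=0$ we have $\theta=\sigma$ and $\rho\le1$. The contribution is at least $-C\sigma^2\|\zeta(\cdot,0)\|_{H^1}^2$.

At $s=0$ the contribution is $2\int\mathfrak f\,dt$. By Young's inequality, $\mathfrak f\ge c\theta^3|z|^2-C\theta^{-1}|z_t|^2$ with $c>0$. Also $z_t=\rho\zeta_t+(\log\rho)_tz$. By \eqref{eq:lower}, for large $\sigma$ we get $\mathfrak f\ge-C\theta^{-1}\rho^2|\zeta_t|^2$.

At $s=\ell$ the contribution is $-2\int\mathfrak f\,dt$. Here $z_s=hz$, so
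\[
\int_0^Tz_s^TJz_t\,dt=-\tfrac12(hz^TJz)(\ell,0)-\tfrac12\int_0^Th_tz^TJz\,dt\le0 .
\]
The contribution is therefore at least $-C\int\theta^3\rho^2|\zeta|^2dt$.

Combine \eqref{eq:square} with \eqref{eq:pointwise}, and absorb the last term of \eqref{eq:square} by taking $\sigma$ large. We obtain
\[
\iint\big(|B|^2+\theta|z_s|^2+\theta^3|z|^2\big)\le C\|\mathcal L\zeta\|_Y^2 .
\]
The claim follows from $\rho\zeta_s=z_s-hz$ and $\rho\zeta_t=J^{-1}(B-2hDz_s)-(\log\rho)_tz$.

One-sided mollification in time preserves $\zeta_s(\ell,\cdot)=0$ and extends the estimate to every $\zeta\in X$ that vanishes near $T$. The initial values converge because of the standard embedding \cite{lm}
\begin{equation}\label{eq:embed}
L^2(I;H^2)\cap H^1(I;L^2)\subset C(I;H^1)
\end{equation}
for compact intervals $I$. For general $\zeta\in X$, take Lipschitz cutoffs $\chi_m(t)$ equal to $1$ for $t\le T-2/m$ and to $0$ for $t\ge T-1/m$, with $|\chi_m'|\le C\theta^{1/2}$. The additional terms in $\mathcal L(\chi_m\zeta)$ are $\chi_m'J\zeta$ and $\chi_m'\zeta(0,\cdot)$. They tend to zero in $Y$ by dominated convergence, since $\cn\zeta<\infty$ and the trace inequality gives
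\[
\rho^2|\zeta|^2(0,t)\le C\int_0^\ell\rho^2(\theta^2|\zeta|^2+|\zeta_s|^2)\,ds .
\]
Fatou's lemma completes the proof.
\end{proof}

Consequently $X$ is a Hilbert space with norm $\|\zeta\|_X=\|\mathcal L\zeta\|_Y$, and $\mathcal L$ has closed range. The least-squares solution operator $\mathcal L^\dagger:Y\to X$ exists, has norm at most one, and satisfies $\mathcal L^\dagger\mathcal L=I$. The update \eqref{eq:ls} is $\mathcal L^\dagger\mathcal F$.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: The extended law.}
For $\xi^1,\xi^2\in\R^6$, put $x_1=\Pi\xi^1-\Pi\xi^2$ and $x_2=\xi^1-\xi^2-x_1$. Projection onto a convex set gives $x_1^Tx_2\ge0$. By \eqref{eq:mono} and Young's inequality, for $k$ large enough,
\begin{equation}\label{eq:monobar}
(\xi^1-\xi^2)^T\big(\bar\phi(\xi^1)-\bar\phi(\xi^2)\big)\ge\lambda_*x_1^TDx_1-L|x_1||x_2|+k|x_2|^2\ge\lambda_2(\xi^1-\xi^2)^TD(\xi^1-\xi^2).
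\end{equation}
Fix such a $k$, and take $\kappa$ from Lemma~\ref{lem:carleman}.

\emph{Step 2: Contraction on one window.}
In this step, constants $C$ are independent of $\sigma$ and $T$, and constants $C_\sigma$ are independent of $T$. The true potential $\zeta$ belongs to $X$, because $\theta^3\rho^2\le Ce^{2\lambda_1t}$. Put
\[
\mathcal E^2=\|\xi^\sharp-\xi(\cdot,0)\|^2+\|\zeta^\sharp-\zeta(\cdot,0)\|_{H^1}^2+\int_0^Te^{2\lambda_1t}|d|^2dt .
\]
Let $\check\zeta\in X$. A tilde denotes a checked quantity minus the true one. All projections act as the identity on the true motion, so we may compare \eqref{eq:obsode} with \eqref{eq:trueode} using their global Lipschitz bounds.

The strain error satisfies $D\partial_t\tilde\xi+\bar\phi(\check\xi)-\bar\phi(\xi)=D\partial_s\tilde\zeta+d_1$. Multiply by $\rho^2\tilde\xi$. By \eqref{eq:monobar} and $\partial_t\log\rho\le\lambda_1$,
\[
\tfrac12\partial_t(\rho^2\tilde\xi^TD\tilde\xi)+(\lambda_2-\lambda_1)\rho^2\tilde\xi^TD\tilde\xi\le C\rho^2|\tilde\xi|\big(|\partial_s\tilde\zeta|+|d_1|\big).
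\]
Integrate, use the equation once more to bound $\partial_t\tilde\xi$, and note that $\iint\rho^2|\partial_s\tilde\zeta|^2\le\sigma^{-1}\cn{\tilde\zeta}^2$. This gives
\begin{equation}\label{eq:memory}
\sup_{t<T}\|\rho\tilde\xi\|^2+\iint\rho^2\big(|\tilde\xi|^2+|\partial_t\tilde\xi|^2\big)\le C\sigma^{-1}\cn{\tilde\zeta}^2+C\mathcal E^2 .
\end{equation}

Next let $b=(\tilde w,\tilde\beta)$. Then $|b(\ell,t)|=|d_3(t)|$ and
\[
|\partial_sb|\le C(|b|+r),\qquad r=|\tilde\xi|+|\partial_t\tilde\xi|+|\partial_t\tilde\zeta|+|\partial_td_1| .
\]
Since $\partial_s\log\rho\ge\theta$, for large $\sigma$ we have $\partial_s(\rho^2|b|^2)\ge\theta\rho^2|b|^2-C\theta^{-1}\rho^2r^2$. Divide by $\theta$ and integrate. Using \eqref{eq:memory} and $\theta^{-2}\le\sigma^{-1}\theta^{-1}$,
\begin{equation}\label{eq:volterra}
\int_0^T\theta^{-1}\rho^2|b|^2(0,t)\,dt+\iint\rho^2|b|^2\le C\mathcal E^2+C\iint\theta^{-2}\rho^2r^2\le C\sigma^{-1}\cn{\tilde\zeta}^2+C\mathcal E^2 .
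\end{equation}

By \eqref{eq:heat}, the first component of $\mathcal F(\check\zeta)-\mathcal L\zeta$ is bounded pointwise by $C(|\partial_s\tilde\zeta|+|\tilde\xi|+|b|+|d_2|)$. The second is $-\tilde\beta(0,\cdot)$. The last two are the gyroscope noise and the prior error. Hence
\begin{equation}\label{eq:consistency}
\|\mathcal F(\check\zeta)-\mathcal L\zeta\|_Y\le C\sigma^{-1/2}\cn{\tilde\zeta}+C_\sigma\mathcal E .
\end{equation}
In particular, $\mathcal F$ maps $X$ into $Y$. The same calculation applies to two candidates with the same data. All terms in $\mathcal E$ are then absent, so
\[
\|\mathcal F(\check\zeta^1)-\mathcal F(\check\zeta^2)\|_Y\le C\sigma^{-1/2}\cn{\check\zeta^1-\check\zeta^2}.
\]
By Lemma~\ref{lem:carleman}, we can fix $\sigma$ so that $C\sigma^{-1/2}\cn{\cdot}\le\frac12\|\cdot\|_X$ in both inequalities. Then $\mathcal L^\dagger\mathcal F$ is a contraction of $X$. Its fixed point satisfies $\tilde\zeta=\mathcal L^\dagger(\mathcal F(\check\zeta)-\mathcal L\zeta)$, so \eqref{eq:consistency} yields $\|\tilde\zeta\|_X\le C_\sigma\mathcal E$.

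From now on, constants may depend on $\sigma$. On $I=[T-2\Delta,T-\Delta]$ we have $\theta=\sigma$ and $\rho\ge ce^{\lambda_1T}$. Lemma~\ref{lem:carleman} controls $\tilde\zeta$, $\partial_s\tilde\zeta$, and $\partial_t\tilde\zeta$ there, and the first component of $\mathcal L\tilde\zeta$ then controls $\partial_s^2\tilde\zeta$. By \eqref{eq:embed} and \eqref{eq:memory},
\begin{equation}\label{eq:window}
\|\tilde\xi(\cdot,T-\Delta)\|+\|\tilde\zeta(\cdot,T-\Delta)\|_{H^1}\le Ce^{-\lambda_1(T-\Delta)}\mathcal E ,
\end{equation}
where $C$ is independent of $T$.

\emph{Step 3: Recursion.}
Return to the original time variable. Define
\[
e_j=\|\xi_j-\xi(\cdot,t_j)\|+\|\zeta_j-\zeta(\cdot,t_j)\|_{H^1},\qquad
I_j=\Big(\int_0^{t_j}e^{2\lambda t}|d|^2dt\Big)^{1/2}.
\]
Then $e_0\le CE_0$. For $j\ge1$ and $i=\max\{j-N,0\}$, \eqref{eq:window} gives
\[
e^{\lambda t_j}e_j\le C_1e^{-(\lambda_1-\lambda)(t_j-t_i)}e^{\lambda t_i}e_i+C_1I_{j+1},
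\]
with $C_1\ge1$ independent of $N$. Choose $N$ so that $C_1e^{-(\lambda_1-\lambda)N\Delta}\le\frac12$. Since $I_j$ is nondecreasing, induction gives
\begin{equation}\label{eq:samples}
e^{\lambda t_j}e_j\le C_1e_0+2C_1I_{j+1}\qquad(j\ge0).
\end{equation}
This proves the assertion about $\Phi_j$.

\emph{Step 4: Prediction.}
Compare \eqref{eq:etaj} with \eqref{eq:kin} and \eqref{eq:law}. Gr\"onwall's inequality in $s$ and the trace inequality in time give
\begin{equation}\label{eq:etaerr}
\|\eta_j-\eta(\cdot,t_j)\|\le Ce_j+C\|d_1(\cdot,t_j)\|\le Ce_j+C\Big(\int_{t_j}^{t_{j+1}}|d|^2\Big)^{1/2}.
\end{equation}
A tilde now denotes the error of the predictor. From $\partial_s(\hat RR^T)=\hat R\tilde u^\wedge R^T$ and $\partial_s\tilde p=\hat R\tilde q+\tilde Rq$ we get $\|\hat g-g\|_{L^\infty}\le C\|\tilde\xi\|$. The first identity also shows that $\hat\xi\mapsto\hat R$ is globally Lipschitz from $L^2$ to $L^\infty$. Thus \eqref{eq:pred} is equivalent to
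\[
\partial_t\tilde\xi=\partial_s\tilde\eta+F_1,\qquad
\tilde\Phi=D\partial_s\tilde\eta+F_2-d_1,\qquad
J\partial_t\tilde\eta=\partial_s\tilde\Phi+F_3-d_2,
\]
with $\tilde\eta(0,t)=0$ and, weakly, $\tilde\Phi(\ell,t)=0$. Here $F_1,F_2$ are functions of $(\tilde\xi,\tilde\eta)$, and $F_3$ is a function of $(\tilde\xi,\tilde\eta,\tilde\Phi)$. All three are globally Lipschitz in the $L^2$ norms and vanish at zero.

For prescribed $F_i$, this is a linear heat equation followed by an integration in time. It has a unique solution with $\tilde\xi,\tilde\eta\in C(L^2)$ and $\tilde\eta\in L^2(H^1)$. Fix $t\le t_{j+2}$, and write $\|f\|_\Lambda^2=\int_{t_j}^te^{-2\Lambda(t'-t_j)}\|f\|^2dt'$. Put
\[
\mathcal V=\|\tilde\xi\|^2+\|\tilde\eta\|^2,\qquad
\mathcal W=\|\partial_s\tilde\eta\|_\Lambda^2+\Lambda\|\tilde\xi\|_\Lambda^2+\Lambda\|\tilde\eta\|_\Lambda^2 .
\]
Testing with $\tilde\xi$ and $\tilde\eta$ gives, for large $\Lambda$ and with $C$ independent of $\Lambda$,
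\[
e^{-2\Lambda(t-t_j)}\mathcal V(t)+\mathcal W\le C\big(\mathcal V(t_j)+\|F_2-d_1\|_\Lambda^2+\Lambda^{-1}\|F_1\|_\Lambda^2+\Lambda^{-1}\|F_3-d_2\|_\Lambda^2\big).
\]
By the Lipschitz bounds, the $F_i$ contribute at most $C\Lambda^{-1}(\mathcal W+\|d_1\|_\Lambda^2)$, with $\mathcal W$ evaluated at their arguments. The same estimates hold for differences, without the data terms. For a fixed large $\Lambda$, Picard iteration is therefore a contraction in the norm $\mathcal W^{1/2}$. This gives existence, uniqueness, and
\[
\mathcal V(t)\le C\mathcal V(t_j)+C\int_{t_j}^t|d|^2 .
\]
For $t\in[t_{j+1},t_{j+2})$, combining this with \eqref{eq:samples} and \eqref{eq:etaerr} proves \eqref{eq:iss}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Both lower bounds use the following observation. Consider two $M$-bounded motions with the same inputs: a reference motion with $d=0$, and a second motion marked by $*$. Choose the noise $d_3^*$ so that their measurements agree, and use the initial state of the reference motion as the guess. An estimator that achieves the rate $\lambda$ must return $\hat\xi=\xi$ for $t\ge\bar t$. Applying Definition~\ref{def:rate} to the second motion gives
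\begin{equation}\label{eq:twomotions}
\|(\xi^*-\xi)(\cdot,t)\|\le Ce^{-\lambda t}E_0^*+c(t)\Big(\int_0^t|d^*|^2\Big)^{1/2}\qquad(t\ge\bar t),
\end{equation}
where $E_0^*$ is the distance between the two initial states.

Fix $t_*\ge\bar t$, a function $\chi\in C_c^\infty(0,\ell)$, and a smooth compactly supported function $\chi_0(t)$ equal to one on $[0,t_*]$. Define
\[
\delta=n^{-2}\sin(ns)\chi(s)\chi_0(t)x(s,t),\qquad
\gamma_n=\exp(\delta^\wedge),\qquad g^*=g\gamma_n,\qquad\Phi^*=\Ad_{\gamma_n}^T\Phi .
\]
Let $d_1^*,d_2^*$ be the residuals in \eqref{eq:law} and \eqref{eq:dyn}. The boundary conditions are unchanged. The following estimates hold uniformly as $n\to\infty$ and may be differentiated in time. The fields $g^*,\eta^*,\alpha^*,\Phi^*$ differ from the reference fields by $O(n^{-2})$, while
\[
\xi^*=\Ad_{\gamma_n}^{-1}\xi+(\gamma_n^{-1}\partial_s\gamma_n)^\vee=\xi+n^{-1}\cos(ns)\chi\chi_0x+O(n^{-2}).
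\]
So the new motion is $M$-bounded for large $n$, and $d_3^*=O(n^{-2})$ even for the full-field measurement. By \eqref{eq:creep}, the terms of order $n^{-1}$ in $d_1^*$ cancel on $[0,t_*]$. Thus $d_1^*$ and $\partial_td_1^*$ are $O(n^{-2})$ there.

For $d_2^*$, use the identities $\partial_s\Phi-\ad_\xi^T\Phi=\Ad_g^T\partial_s(\Ad_g^{-T}\Phi)$ and $\Ad_{g^*}^{-T}\Phi^*=\Ad_g^{-T}\Phi$. They give
\[
\partial_s\Phi^*-\ad_{\xi^*}^T\Phi^*=\Ad_{\gamma_n}^T(\partial_s\Phi-\ad_\xi^T\Phi),
\]
so $d_2^*=O(n^{-2})$. Multiply \eqref{eq:twomotions} at $t=t_*$ by $n$ and let $n\to\infty$. We obtain
\[
\|\chi x(\cdot,t_*)\|\le Ce^{-\lambda t_*}\|\chi\|\,|x_0| .
\]
Since $\chi$ is arbitrary and $x$ is continuous, the pointwise bound follows. For the linear law, choose $s$ and $x_0\ne0$ with $K(s)x_0=\lambda_*D(s)x_0$. Then $x(s,t)=e^{-\lambda_*t}x_0$, which forces $\lambda\le\lambda_*$. \qed

\subsection{Proof of Theorem~\ref{thm:five}}

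Any smooth pair $\xi(s),\Phi(s)$ with $\Phi(\ell)=0$ is an equilibrium for the inputs
\begin{equation}\label{eq:hold}
\phi_\loc=\Phi-K(\xi-\xi_o),\qquad \psi_\loc=\ad_\xi^T\Phi-\Phi'-(0,\mu\gamma),
\end{equation}
where $\gamma=R^T\ag$ solves $\gamma'=-u\times\gamma$. For $\nu>0$, consider perturbations
\begin{equation}\label{eq:mode}
g^*=g\exp\big(\epsilon e^{\nu t}x(s)^\wedge\big),\qquad \Phi^*=\Phi+\epsilon e^{\nu t}F(s),\qquad x=(x_w,x_v).
\end{equation}
To first order, the strain changes by $\epsilon e^{\nu t}(x'+\ad_\xi x)$, and $J\alpha$ changes by $\epsilon e^{\nu t}Qx$, where $Qx=\nu^2Jx+(0,\mu x_w\times\gamma)$. The linearized equations are therefore
\begin{equation}\label{eq:lin}
x'=-\ad_\xi x+SF,\qquad F'=Qx+\ad_\xi^TF+\Omega_\Phi SF,
\end{equation}
where
\[
S=(K+\nu D)^{-1}=\diag(S_1,S_2),\qquad
\Omega_{(m,n)}=\begin{bmatrix}m^\wedge&n^\wedge\\n^\wedge&0\end{bmatrix}.
\]
We have used $\ad_z^T\Phi=\Omega_\Phi z$.

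\begin{lemma}\label{lem:six}
There exist $\nu>0$ and smooth $\xi,\Phi$ with $\Phi(\ell)=0$ such that every solution of \eqref{eq:lin} with $x(0)=0$ satisfies $F(\ell)=0$.
\end{lemma}

\begin{proof}
We regard $\xi$ and $\Phi$ as controls for an ODE in $s$. Fix $\nu$ so large that $x^TQx>0$ for $x\ne0$, and such that $S_2(\ell)$ is not scalar. The second condition excludes at most one value of $\nu$.

\emph{Step 1: The unstressed rod.}
For $\xi=\xi_o$ and $\Phi=0$, every nonzero solution satisfies $(x^TF)'=F^TSF+x^TQx>0$. Hence, for $s>0$, the solutions with $x(0)=0$ form a graph $F=P_-(s)x$, where $P_-$ has positive definite symmetric part. Likewise, the solutions with $F(\ell)=0$ form a graph $F=P_+(s)x$. Here $P_+(\ell)=0$, and $P_+(s)$ has negative definite symmetric part for $s<\ell$. As the dimension is even, both determinants are positive on $(0,\ell)$. Choose $s_0<\ell$ so close to $\ell$ that $S_2$ is not scalar anywhere on $[s_0,\ell]$ and
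\[
0<p_+:=\det P_+(s_0)<p_-:=\det P_-(s_0).
\]

\emph{Step 2: Short pulses.}
Fix a point of $[s_0,\ell)$, a rotation $R_1=\exp(u_1^\wedge)$, a wrench $\Phi_1$, and $c\in\R$. Take three consecutive intervals of length $\varepsilon$ starting at this point. On each, let $b_\varepsilon$ be a rescaled smooth bump of integral one. Use in turn the controls
\[
(\xi,\Phi)=\big(\xi_o+b_\varepsilon(u_1,0),\,0\big),\qquad(\xi_o,\,cb_\varepsilon\Phi_1),\qquad\big(\xi_o-b_\varepsilon(u_1,0),\,0\big).
\]
Rescale $s$ and use continuous dependence for ODEs. As $\varepsilon\to0$, the net effect is to leave $x$ and $\gamma$ unchanged and to multiply $F$ by $\exp(cB)$, where
\begin{equation}\label{eq:gen}
B=\T_{R_1}\Omega_{\Phi_1}S\,\T_{R_1}^{-1}
\end{equation}
and $S$ is evaluated at the chosen point. The convergence is locally uniform in $c$.

We claim that the traceless matrices \eqref{eq:gen} generate the Lie algebra $sl(6)$. First take $R_1=I$. Conjugation by $S^{1/2}$ turns them into the skew matrices $S^{1/2}\Omega_{\Phi_1}S^{1/2}$. Pure moments give all of $so(3)\oplus0$. A pure force $n$ gives the off-diagonal matrix with upper block $Y_n=S_1^{1/2}n^\wedge S_2^{1/2}$. Bracketing with $so(3)\oplus0$ multiplies this block on the left by skew matrices, whose products span $\R^{3\times3}$. The rows of the various $Y_n$ span $\R^3$. We thus obtain every off-diagonal block, and their brackets complete $so(6)$.

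So, for fixed $R_1$, the matrices \eqref{eq:gen} generate the orthogonal algebra of the quadratic form $\T_{R_1}S\T_{R_1}^T$. Since $S_2$ is not scalar, some of these forms are not proportional to $S$, and their algebras differ from that of $S$. Finally, $so(6)$ is a maximal subalgebra of $sl(6)$, because it acts irreducibly on traceless symmetric matrices. This proves the claim.

We use the following standard consequence of the orbit theorem \cite{jurdjevic}. If a set of matrices generates the Lie algebra of a connected matrix group, then each group element is the value of some map $(c_1,\dots,c_m)\mapsto\prod_i\exp(c_iB_i)$, with the $B_i$ in that set, at a point where the map is a submersion. Thus, in the limit $\varepsilon\to0$, a finite train of pulses realizes $(x,F)\mapsto(x,UF)$ for any $U\in SL(6)$, and $U$ depends submersively on the pulse amplitudes.

\emph{Step 3: Matching with two ideal trains.}
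Place ideal trains $U_1,U_2\in SL(6)$ at $s_0$ and $s_1=s_0+l<\ell$, and leave the rod unstressed elsewhere. The transfer matrix of \eqref{eq:lin} between the trains has blocks
\[
\Theta_{11}=I+O(l),\quad\Theta_{12}=O(l),\quad\Theta_{21}=lQ(s_0)+O(l^2),\quad\Theta_{22}=I+O(l).
\]
Let $W=U_1P_-(s_0)$, which can be any matrix of determinant $p_-$. Just before the second train, the solutions with $x(0)=0$ form the graph of
\[
P=(\Theta_{21}+\Theta_{22}W)(\Theta_{11}+\Theta_{12}W)^{-1},
\]
provided the inverse exists. For $r\ne0$, choose
\[
W^{-1}=\diag(r/l,\varrho,\varrho,\varrho,\varrho,\varrho),\qquad\varrho=\big(l/(rp_-)\big)^{1/5},
\]
using the real fifth root. As $l\to0$, we have $\Theta_{12}W\to0$ and $\Theta_{21}W^{-1}\to rQ(s_0)\diag(1,0,\dots,0)$. Therefore
\[
\det P=p_-\frac{\det(\Theta_{22}+\Theta_{21}W^{-1})}{\det(\Theta_{11}+\Theta_{12}W)}\ \longrightarrow\ p_-(1+rQ_{11})
\]
in $C^1$ on compact subsets of $\{r\ne0\}$. Here $Q_{11}>0$ is the first diagonal entry of $Q(s_0)$. The equation $p_-(1+rQ_{11})=p_+$ has a simple nonzero root. So for a fixed small $l$ there is an $r$ with
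\[
\det P=\det P_+(s_1)>0,\qquad\partial_r\det P\ne0 .
\]
Take $U_2=P_+(s_1)P^{-1}\in SL(6)$. The mismatch $U_2P-P_+(s_1)\in\R^{6\times6}$ then vanishes. It is a submersion in $(U_1,U_2)$ at this point. Indeed, variations of $U_2$ give all directions tangent to the level set of the determinant, and variation of $r$ gives a transversal direction.

\emph{Step 4: Smooth controls.}
By Steps 2 and 3, we can choose the pulse amplitudes continuously in $Z$, for $Z$ in a small closed ball about $0\in\R^{6\times6}$, so that the ideal mismatch equals $Z$. Now use pulses of small width $\varepsilon>0$. Just after the second train, the solutions with $x(0)=0$ and those with $F(\ell)=0$ still form graphs. The difference $\mathcal M_\varepsilon(Z)$ of their matrices is continuous in $Z$ and converges to $Z$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, the map $Z\mapsto Z-\mathcal M_\varepsilon(Z)$ sends the ball into itself. At a Brouwer fixed point, $\mathcal M_\varepsilon(Z)=0$, so the two solution spaces coincide.
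\end{proof}

Use the equilibrium of Lemma~\ref{lem:six} and the inputs \eqref{eq:hold}. Choose a ball $\Xi$ and a bound $M$ that this equilibrium satisfies strictly. The solutions of \eqref{eq:lin} with $x(0)=0$ and $F(\ell)=0$ form a six-dimensional space.

Let five scalar sensors be given. Along \eqref{eq:mode}, their first variation is $e^{\nu t}$ times a linear map from this space to $\R^5$. Choose a nonzero $(x,F)$ in its kernel. Then $F\not\equiv0$, since otherwise \eqref{eq:lin} and $x(0)=0$ would give $x\equiv0$.

Fix $t_*\ge\bar t$, and replace $e^{\nu t}$ in \eqref{eq:mode} by $\chi_0(t)e^{\nu t}$, with $\chi_0$ as in the previous proof. For small $\epsilon$, this is an $M$-bounded motion with the same inputs and boundary conditions. On $[0,t_*]$, its residuals $d_1^*,\partial_td_1^*,d_2^*$ are $O(\epsilon^2)$, and the noise needed to match the reference measurement is $o(\epsilon)$. Moreover, $E_0^*\le C_2\epsilon$ for small $\epsilon$, with $C_2$ independent of $t_*$. Divide \eqref{eq:twomotions} by $\epsilon$ and let $\epsilon\to0$:
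\[
e^{\nu t_*}\|SF\|\le CC_2e^{-\lambda t_*}.
\]
Since $\nu>0$ and $\lambda\ge0$, this fails for large $t_*$. \qed

\end{document}
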